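# The exact number of limits needed to solve hierarchical variational inequalities of pseudo-monotone operators on bounded sets in separable Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a bounded closed convex set of dimension $d\in\{1,2,\dots,\infty\}$ in a separable real Hilbert space. We consider $k$ nested variational inequalities, the first posed on $C$ and each of the others on the solution set of the preceding one. The operators are continuous, pseudo-monotone and accessible through exact evaluations. We prove that the least number of successive limits with which a method can solve all such problems is $\min\{k,\max\{1,d-1\}\}$, for weak and strong convergence alike. The lower bound holds even if the first operator is the Lipschitz gradient of a convex function and the others are constant. Hence, from dimension three on, no iterative method based on evaluations converges to a solution of every hierarchical fixed point problem, or of every smooth convex simple bilevel problem. For uniquely solvable problems with $k\ge2$ levels on a ball of an infinite-dimensional space, weak convergence takes exactly $k-1$ limits and strong convergence takes exactly $k$.

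2020 *Mathematics Subject Classification.* Primary: 47J20, 47H09; Secondary: 65K15, 03E15.

*Key words and phrases.* Hierarchical variational inequality, fixed point, pseudo-monotone operator, viscosity method, solvability complexity index, Baire class.

## 1. Introduction

Throughout, $H$ is a separable real Hilbert space and $C\subset H$ is nonempty, closed and convex. For $A:H\to H$, we write $VI(C,A)$ for the set of points $x\in C$ satisfying

$$\langle Ax,y-x\rangle\ge0,\qquad\forall\,y\in C.$$

The fixed point set of a mapping $T$ is $F(T)$, and $P_C$ is the metric projection onto $C$.

Nadezhkina and Takahashi [20] adapted the extragradient method of Korpelevich [15] to find a point of $VI(C,A)$ that is also fixed by a nonexpansive mapping $T$. Hu, Wang, Tan and Wang [12] allowed $A$ to be pseudo-monotone, uniformly continuous and sequentially weakly continuous. Their iteration is

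$$x_{n+1}=\beta_nf(x_n)+\gamma_nx_n+(1-\beta_n-\gamma_n)Tz_n,$$

where $z_n$ comes from an inertial projection and contraction step, and $f$ is a contraction as in Moudafi's viscosity method [18]. They assume that

$$\Omega:=VI(C,A)\cap F(T)\neq\emptyset,\tag{1}$$

and prove that, for suitable parameters, every nonterminating run converges strongly to the point $p=P_\Omega f(p)$.

Assumption (1) requires two unrelated problems to share a solution. The target point, however, makes sense without it. Given operators $A_1,\dots,A_k$, consider the hierarchy

$$S_0=C,\qquad S_j=VI(S_{j-1},A_j),\quad j=1,\dots,k.\tag{2}$$

Take $A_1=A$ and $A_2=I-T$. Under (1) we have $S_2=\Omega$. If (1) fails and $C$ is bounded, then $S_2$ is still nonempty and $p=P_{S_2}f(p)$ is still well defined. When $T$ is a projection, $S_2$ consists of the points of $VI(C,A)$ nearest to $F(T)$, which is the usual substitute for a common solution [6]. Can some iterative method reach this point for all data?

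The same difficulty runs through the literature on hierarchical problems. To find a point of $VI(F(T),I-V)$ for nonexpansive $T$ and $V$, Moudafi and Maingé [19] and Xu [24] studied the net

$$x_{s,t}=sf(x_{s,t})+(1-s)\big[tVx_{s,t}+(1-t)Tx_{s,t}\big]$$

and its iterated limit, first as $s\to0$ and then as $t\to0$. Convergence theorems for a single sequence or trajectory use further assumptions. These include error bounds [17], conditions linking the parameters to the geometry of the lower level [1, 5], and conditions on the generated sequence itself [13]. Without such assumptions, one obtains convergence of the distance to the solution set, or convergence along subsequences [16, 22]. See [27] for recent work on diagonal methods.

In this paper we show that no choice of method removes the need for further assumptions, and we determine exactly what their absence costs. Let $C$ be bounded and of dimension $d\ge1$, and let the operators be continuous and pseudo-monotone. A method may evaluate them at adaptively chosen points and process the answers in any way. Theorem 3.8 states that the least number of successive limits needed to find a point of $S_k$ is

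$$N(k,d)=\min\{k,\max\{1,d-1\}\}.\tag{3}$$

Thus each level costs one limit until the dimension is exhausted. An ordinary iterative method that solves every instance exists if and only if $k=1$ or $d\le2$. Theorem 3.9 treats uniquely solvable problems in infinite dimensions, where strong convergence costs exactly one limit more than weak convergence.

Counting limits goes back to the towers of algorithms of Doyle and McMullen [9] and to Hansen's solvability complexity index [4, 11]. Colbrook [7] used Baire classes to bound this index from below in spectral problems, and we use the same general principle. The closest negative results that we know for our problem are the following. Neumann [21] studied the computability of finding fixed points of a nonexpansive mapping and of projecting onto its fixed point set, which is the case of one level. Zhang, Chen, Xu and Zhang [26] showed that zero-respecting methods cannot approximate the optimal value of a convex simple bilevel problem within a uniformly bounded number of steps. Neither result excludes a method that converges, however slowly, on every hierarchical problem.

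Section 2 describes the model of computation and collects the tools. Section 3 contains the main theorems, and Section 4 applies them to the problems mentioned above.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and put $t_+=\max\{t,0\}$. The dimension of a convex set is that of its affine hull. An operator $A:H\to H$ is *pseudo-monotone* if

$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge0,\qquad\forall\,x,y\in H.$$

We use standard properties of proximal mappings and Moreau envelopes [3]. In particular, let $h,h'$ be convex, and let $x,x'$ minimize $\|\cdot-u\|^2+h$ and $\|\cdot-u\|^2+h'$ over the same convex set. Adding the two strong convexity inequalities gives

$$2\|x-x'\|^2\le(h-h')(x')-(h-h')(x).\tag{4}$$

**Definition 2.1.** Fix $C$ and a class of instances, each consisting of finitely many operators on $H$.

(a) A *finite algorithm* is a deterministic rule with the following behaviour. Given the answers received so far, it either requests the exact value of one operator at one point of $H$, or stops and outputs a point of $H$. It must stop on every instance of the class.

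(b) A *method of height* $r\ge1$ is a family of finite algorithms, with outputs $x(n_1,\dots,n_r)$ indexed by $\mathbb N^r$, such that on every instance the successive limits

$$\lim_{n_r\to\infty}\cdots\lim_{n_1\to\infty}x(n_1,\dots,n_r)$$

exist and the last one is a solution. The method is *strong* or *weak* according to the topology in which the limits are taken.

The rules need not be continuous or computable, and they may use complete knowledge of $C$. A convergent iterative scheme with finitely many evaluations per iteration is therefore a method of height one. This includes schemes with line searches, inertia, averaging, restarts or unbounded memory.

**Lemma 2.2** ([8, 25]). *Let $K$ be nonempty, bounded, closed and convex, and let $A$ be continuous and pseudo-monotone. Then $VI(K,A)$ is nonempty, closed and convex, and*

$$VI(K,A)=\{x\in K:\langle Ay,x-y\rangle\le0\ \ \forall\,y\in K\}.$$

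**Lemma 2.3.** *Let $T$ be nonexpansive and let $K$ be closed and convex. If $K\cap F(T)\ne\emptyset$, then $VI(K,I-T)=K\cap F(T)$.*

*Proof.* The inclusion $\supset$ is clear. If $x\in VI(K,I-T)$ and $z\in K\cap F(T)$, then $\|Tx-z\|\le\|x-z\|$ gives $\frac12\|x-Tx\|^2\le\langle x-Tx,x-z\rangle\le0$. □

All parameter spaces below are separable and metrizable. The $\Sigma^0_1$ sets are the open sets, and the $\Sigma^0_{r+1}$ sets are the countable unions of complements of $\Sigma^0_r$ sets. A map is *of class* $r$ if preimages of open sets are $\Sigma^0_{r+1}$.

The definition gives a *gluing principle*. If $r\ge1$, and a map is of class $r$ on each of countably many $F_\sigma$ sets covering its domain, then it is of class $r$.

**Lemma 2.4** (Lebesgue, Hausdorff and Banach; [14, Theorems 24.3 and 24.10]). *Let $r\ge1$. A real function on a separable metrizable space is of class $r$ if and only if it is a pointwise successive limit $\lim_{n_r}\cdots\lim_{n_1}h_{n_1,\dots,n_r}$ of continuous functions.*

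Let $\Delta\subset[0,1]$ be the middle-third Cantor set.

**Lemma 2.5** ([14, Theorem 22.3]). *For every $r\ge1$ there is a $\Sigma^0_r$ set $W\subset\Delta\times\Delta$ whose sections $W_c=\{a:(c,a)\in W\}$ run through all $\Sigma^0_r$ subsets of $\Delta$.*

For compact $C\subset\mathbb R^d$, let $\mathcal K(C)$ be the space of compact subsets of $C$ with the Hausdorff topology, the empty set being isolated. We call $K:X\to\mathcal K(C)$ *closed* if $\{(\xi,x):x\in K(\xi)\}$ is closed in $X\times C$. Closed maps are upper semicontinuous. The next lemma is an instance of the standard change of topology technique [14, Section 13].

**Lemma 2.6.** *Let $Y_1,Y_2,\dots$ be closed subsets of $X$, and let $K_i:Y_i\to\mathcal K(C)$ be closed maps. There is a finer separable metrizable topology on $X$ in which every $Y_i$ is open and every $K_i$ is continuous. It can be chosen so that every map of class $r\ge0$ in the new topology is of class $r+1$ in the old one.*

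*Proof.* Consider the sets $Y_i$ and $\{\xi\in Y_i:K_i(\xi)\cap B\ne\emptyset\}$, where $B$ is a closed ball with rational centre and radius. These are countably many closed sets. Embed $X$ in $X\times\{0,1\}^{\mathbb N}$ by adjoining their indicator functions, and take the induced topology.

All these sets become open. Hence each $K_i$ becomes lower semicontinuous, and so continuous. Every new open set is a countable union of intersections of an old open set with an old closed set, so it is an old $F_\sigma$ set. By induction, new $\Sigma^0_r$ sets are old $\Sigma^0_{r+1}$ sets. □

## 3. Main results

We work under the following conditions.

**Condition 3.1.** The set $C$ is bounded, closed and convex, of dimension $d\in\{1,2,\dots,\infty\}$.

**Condition 3.2.** The operators $A_1,\dots,A_k:H\to H$ are continuous and pseudo-monotone.

**Condition 3.3.** The mapping $f:H\to H$ is a contraction, with a constant $\rho<1$ that need not be known.

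By Lemma 2.2, the sets $S_j$ in (2) are nonempty, closed and convex. We call the unique point $p=P_{S_k}f(p)$ the *viscosity solution*.

Fix a dense sequence $\{q_i\}$ in $C$. For an array $y=(y_i^l)$ of points of $C$ and for $u\in H$, put

$$R_{j,n}(y;u)=\operatorname*{argmin}_{x\in C}\Big\{\|x-u\|^2+n\sum_{l=1}^{j}\sum_{i=1}^{n}\langle A_ly_i^{l-1},x-y_i^{l-1}\rangle_+\Big\}.$$

This is an exterior penalization of finitely many of the inequalities in Lemma 2.2. It is nonexpansive in $u$, being a proximal mapping. By (4) and the boundedness of $C$, it is jointly continuous in $u$ and the finitely many entries of $y$ that occur.

---

**Algorithm 3.1**

**Initialization:** Given $n_1,\dots,n_k$, let $\bar n=\max_jn_j$.

**Step 1.** Set $y_i^0=q_i$ for $i\le\bar n$.

**Step 2.** For $j=1,\dots,k-1$ in turn, set $y_i^j=R_{j,n_j}(y;q_i)$ for $i\le\bar n$.

**Step 3.** Starting from $x_0=q_1$, compute

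$$x_{h+1}=R_{k,n_k}(y;f(x_h)),\qquad0\le h<n_k,$$

and output $x_{n_k}$.

---

The first four lemmas give the upper bounds.

**Lemma 3.1.** *Assume Conditions 3.1–3.3.*

*(i) Algorithm 3.1 is a strong method of height $k$ for the viscosity solution.*

*(ii) If $k\ge2$, there is a weak method of height $k-1$ for the instances in which $S_k$ is a singleton.*

*Proof.* (i) Put $z_i^j=P_{S_j}q_i$. These points are dense in $S_j$, so Lemma 2.2 gives

$$S_j=\{x\in C:\langle A_lz_i^{l-1},x-z_i^{l-1}\rangle\le0\ \text{ for all }l\le j,\ i\ge1\}.\tag{5}$$

Fix $u$, and let $w_n=R_{j,n}(z;u)$ and $w=P_{S_j}u$. Comparing the objective at these two points yields

$$\|w_n-u\|^2+n\sum_{l\le j}\sum_{i\le n}\langle A_lz_i^{l-1},w_n-z_i^{l-1}\rangle_+\le\|w-u\|^2.$$

By (5), every weak cluster point of $\{w_n\}$ belongs to $S_j$. It is no farther from $u$ than $w$ is, so it equals $w$. Thus $w_n\rightharpoonup w$ and $\|w_n-u\|\le\|w-u\|$, whence

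$$R_{j,n}(z;u)\to P_{S_j}u.\tag{6}$$

We show by induction that $\lim_{n_j}\cdots\lim_{n_1}y_i^j=z_i^j$. For fixed $n_j$, the point $y_i^j$ is a continuous function of finitely many entries $y_h^l$ with $l<j$, and $y_h^l$ depends only on $n_1,\dots,n_l$. The first $j-1$ limits therefore exist and give $R_{j,n_j}(z;q_i)$. The last limit is (6).

In the same way, the first $k-1$ limits replace $y$ by $z$ in Step 3. With $n=n_k$, the resulting recursion satisfies

$$\|x_{h+1}-p\|\le\rho\|x_h-p\|+\varepsilon_n,\qquad\varepsilon_n=\|R_{k,n}(z;f(p))-p\|.$$

Hence $\|x_n-p\|\le\rho^n\operatorname{diam}C+\varepsilon_n/(1-\rho)$, which tends to zero by (6).

(ii) Perform Steps 1 and 2 with the indices $n_1,\dots,n_{k-1}$, and put $n=n_{k-1}$. Output the minimizer over $C$ of

$$\frac{\|x\|^2}{n}+\sum_{l=1}^k\sum_{i=1}^n2^{-i}\,\frac{\langle A_ly_i^{l-1},x-y_i^{l-1}\rangle_+}{1+\|A_ly_i^{l-1}\|}.\tag{7}$$

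As before, the first $k-2$ limits exist and pass through the minimization. After they are taken, each remaining $y_i^l$ tends to $z_i^l$ as $n\to\infty$.

Each term with index $i$ is at most $2^{-i}\operatorname{diam}C$. So (7) converges uniformly on $C$ to a continuous convex function $\Psi\ge0$, whose zero set is $S_k$ by (5). The minimizers $x_n$ satisfy $\Psi(x_n)\to0$, and all their weak cluster points lie in $S_k$. If $S_k$ is a singleton, they converge weakly to its element. □

In the next three lemmas, $H=\mathbb R^d$. A family of continuous pseudo-monotone operators $A^\xi$, $\xi\in X$, is *admissible* if $\xi\mapsto A^\xi q$ is continuous for every $q\in\mathbb Q^d$. This property survives passage to a subspace or to a finer topology. We do not assume joint continuity in $(\xi,x)$. Pseudo-monotonicity provides the following substitute.

**Lemma 3.2.** *Let $A^\xi$ be admissible.*

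*(i) The set $\{(\xi,x,u):\langle A^\xi x,u\rangle\ge0\}$ is closed.*

*(ii) If $K:X\to\mathcal K(C)$ is continuous with nonempty convex values, then $\xi\mapsto VI(K(\xi),A^\xi)$ is closed.*

*Proof.* (i) Let $(\xi_n,x_n,u_n)\to(\xi,x,u)$ and suppose that $\langle A^\xi x,u\rangle<0$. For small $t>0$, the point $y=x+tu$ satisfies $\langle A^\xi y,y-x\rangle<0$. Choose a simplex containing $y$ in its interior, with rational vertices $v_i$ so close to $y$ that $\langle A^\xi v_i,v_i-x\rangle<0$ for all $i$.

For large $n$ we have $\langle A^{\xi_n}v_i,v_i-x_n\rangle<0$. Pseudo-monotonicity then gives $\langle A^{\xi_n}x_n,v_i-x_n\rangle<0$. Since $x_n+tu_n$ eventually lies in the simplex, $\langle A^{\xi_n}x_n,u_n\rangle<0$ for large $n$.

(ii) Let $\xi_n\to\xi$ and $x_n\to x$, with $x_n\in VI(K(\xi_n),A^{\xi_n})$. Then $x\in K(\xi)$. Given $y\in K(\xi)$, choose $y_n\in K(\xi_n)$ with $y_n\to y$, and apply (i) with $u_n=y_n-x_n$. □

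We now let the recursion (2) start from an arbitrary nonempty compact convex set $S_0\subset C$.

**Lemma 3.3.** *Let $\dim S_0=m$, and let $\Pi$ be the orthogonal projection onto the span of $S_0-S_0$. Put*

$$Z_j=\{x\in S_0:\Pi A_lx=0\ \text{ for }1\le l\le j\}.$$

*Then $Z_j\subset S_j$, with equality if $\dim S_j=m$. In particular, $\dim S_j=m$ if and only if $Z_j$ contains $m+1$ affinely independent points.*

*Proof.* If $x\in Z_j$, then $x\in S_{j-1}$ by induction, and $A_jx$ is orthogonal to $S_{j-1}-x$. Hence $x\in S_j$.

Now let $\dim S_j=m$ and $l\le j$. Every relative interior point $x$ of $S_j$ is interior to $S_{l-1}$ within the affine hull of $S_0$. Since $x\in VI(S_{l-1},A_l)$, we get $\Pi A_lx=0$. By continuity, this holds on all of $S_j$. □

**Lemma 3.4.** *Let $k\ge0$ and $m\ge1$, and let $A_1^\xi,\dots,A_k^\xi$ be admissible. Let $S_0:X\to\mathcal K(C)$ be closed, with nonempty convex values of dimension at most $m$.*

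*(i) The map $\xi\mapsto S_k(\xi)$ is of class $m$.*

*(ii) Suppose in addition that, for $0\le j\le k$, the set $O_j=\{\xi:\dim S_j(\xi)=m\}$ is open and $S_j$ is continuous on $O_j$. Then $S_k$ is of class $\max\{1,m-1\}$.*

*Proof.* We use induction on $m$, for all $k$ and all $X$ simultaneously. Three claims suffice.

**Claim 1.** *Assertion (i) holds for $m=1$.*

Let $Y_{n,i}$ be the set of $\xi$ for which $S_0(\xi)$ contains two points whose $i$-th coordinates differ by at least $1/n$. On this set, let $u(\xi)$ be the direction vector of the segment $S_0(\xi)$ whose $i$-th coordinate is one. Passing to cluster points of such pairs shows that $Y_{n,i}$ is closed and that $u$ is continuous on it. By Lemma 3.2(i), the maps

$$K_j^\pm(\xi)=\{x\in S_0(\xi):\pm\langle A_j^\xi x,u(\xi)\rangle\ge0\}$$

are closed on $Y_{n,i}$. Apply Lemma 2.6 once, making all the sets $Y_{n,i}$ open and the maps $S_0,K_j^\pm$ continuous on them.

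On $Y_{n,i}$, identify $S_0(\xi)$ with an interval $[\alpha,\beta]$ through the $i$-th coordinate. By pseudo-monotonicity, $K_j^+$ is a final subinterval and $K_j^-$ is an initial subinterval, either possibly empty. The numbers

$$\lambda_j=\min(K_j^+\cup\{\beta\}),\qquad\mu_j=\max(K_j^-\cup\{\alpha\})$$

are continuous in the new topology.

Let $J\subset[\alpha,\beta]$ be a nonempty closed interval. A point of $J$ lies in $VI(J,A_j^\xi)$ exactly when it belongs to both $K_j^+\cup\{\max J\}$ and $K_j^-\cup\{\min J\}$. Thus

$$VI(J,A_j^\xi)=[P_J\lambda_j,\ P_J\mu_j].$$

It follows that $S_k$ is continuous on each of the open sets $Y_{n,i}$.

At any other $\xi$, the set $S_0(\xi)$ is a singleton. There $S_k$ is continuous because $\emptyset\ne S_k\subset S_0$ and $S_0$ is upper semicontinuous. Hence $S_k$ is continuous in the new topology, and of class one in the old topology.

**Claim 2.** *Assertion (i) for $\max\{1,m-1\}$ implies assertion (ii) for $m$.*

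The space $X$ is covered by the $F_\sigma$ sets

$$X\setminus O_0,\qquad O_{j-1}\setminus O_j\ \ (1\le j\le k),\qquad O_k.$$

On the first, $S_0$ is closed and has dimension at most $m-1$. On $O_{j-1}\setminus O_j$, the map $S_j$ is closed by Lemma 3.2(ii) and has dimension at most $m-1$. In both cases we apply (i) to the remaining operators. On $O_k$, the map $S_k$ is continuous. The gluing principle proves the claim.

**Claim 3.** *For $m\ge2$, assertion (ii) for $m$ implies assertion (i) for $m$.*

Let $Y_n$ be the set of $\xi$ for which $S_0(\xi)$ contains an $m$-dimensional ball of radius $1/n$. Along a convergent sequence in $Y_n$, such balls cluster at a ball of the same dimension and radius. That ball lies in the value of $S_0$ at the limit and spans its affine hull. Therefore $Y_n$ is closed, and the projection $\Pi(\xi)$ of Lemma 3.3 is continuous on $Y_n$.

Lemma 3.2(i), applied to the directions $\pm\Pi(\xi)u$ with $u\in\mathbb R^d$, shows that each $Z_j$ is closed on $Y_n$. Use Lemma 2.6 to make all the sets $Y_n$ open and all the maps $Z_j|_{Y_n}$ continuous. Affine independence is an open condition, so Lemma 3.3 shows that the hypothesis of (ii) now holds. Thus $S_k$ is of class $m-1$ in the new topology, and of class $m$ in the old one. □

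We turn to the lower bounds. The next lemma represents convex sets as fixed point sets in such a way that an evaluation outside the set reveals only finitely many digits of the parameter. It is related to the representation theorem in [21]. Smoothing a maximum of affine functions is familiar from oracle lower bounds [10].

**Lemma 3.5.** *Let $P=\Delta$ or $P=\Delta^2$. Let $K(b)\subset C$, $b\in P$, be nonempty closed convex sets such that $b\mapsto\max_{x\in K(b)}\langle u,x\rangle$ is upper semicontinuous for every $u\in H$. Then there are firmly nonexpansive, sequentially weakly continuous mappings $T_b$ and convex functions $g_b\ge0$ with the following properties.*

*(i) $\nabla g_b=I-T_b$ and $F(T_b)=g_b^{-1}(0)=K(b)$.*

*(ii) If $x\notin K(b)$, then $T_{b'}x=T_bx$ and $g_{b'}(x)=g_b(x)$ for all $b'$ near $b$.*

*Proof.* Fix a countable dense subset of the unit sphere. Enumerate all triples $(u_n,c_n,U_n)$ such that $u_n$ belongs to this subset, $c_n\in\mathbb Q$, $U_n\subset P$ is clopen, and

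$$\langle u_n,x\rangle\le c_n\quad\text{for all }b\in U_n,\ x\in K(b).$$

Define

$$\psi_b(x)=\sup_{n\ge1}\frac{\mathbf 1_{U_n}(b)}{n}\big(\langle u_n,x\rangle-c_n\big)_+,\qquad\varphi_b=\psi_b^2.$$

The $n$-th term is at most $\operatorname{dist}(x,K(b))/n$. So the terms tend to zero uniformly for $b\in P$ and for $x$ in a bounded set. Consequently $\varphi_b$ is convex and sequentially weakly continuous, and

$$0\le\varphi_b\le\operatorname{dist}(\cdot,K(b))^2.\tag{8}$$

If $x\notin K(b)$, strict separation and upper semicontinuity provide a triple with $b\in U_n$ and $\langle u_n,x\rangle>c_n$. Hence the zero set of $\varphi_b$ is $K(b)$.

Let $T_b$ be the proximal mapping of $\varphi_b$, and let $g_b$ be its Moreau envelope:

$$x-T_bx\in\partial\varphi_b(T_bx),\qquad g_b(x)=\varphi_b(T_bx)+\tfrac12\|x-T_bx\|^2.$$

Then $T_b$ is firmly nonexpansive and (i) holds.

To check weak continuity, let $x_n\rightharpoonup x$, and let $y$ be a weak cluster point of the bounded sequence $y_n=T_bx_n$. For each fixed $h\in H$, pass to the limit along a subsequence in

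$$\varphi_b(y_n+h)-\varphi_b(y_n)\ge\langle x_n-y_n,h\rangle.$$

This gives $x-y\in\partial\varphi_b(y)$, so $y=T_bx$.

For (ii), note that (8) implies $\partial\varphi_b=\{0\}$ on $K(b)$. Thus $x\notin K(b)$ forces $y=T_bx\notin K(b)$. On a small ball about $y$ we have $\psi_b\ge\eta$ for some $\eta>0$. Choose $n_0$ so that, on this ball, all terms with $n>n_0$ are at most $\eta/2$ for every parameter.

For $b'$ near $b$, the first $n_0$ indicators agree with those of $b$. Hence $\varphi_{b'}=\varphi_b$ on the ball. The subdifferential of a convex function is determined locally, so $x-y\in\partial\varphi_{b'}(y)$. This proves (ii). □

Write $t\in\Delta$ as $t=\sum_{n\ge1}2\delta_n(t)3^{-n}$, with $\delta_n(t)\in\{0,1\}$. For $t\ne1$, let

$$\nu(t)=\min\{n:\delta_n(t)=0\}.$$

The function $\nu$ is locally constant and tends to infinity as $t\to1$. The next lemma stores countably many truth values in the digits of one real number, as in Specker's construction [23], and repeats this at each level.

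**Lemma 3.6.** *For every $r\ge1$ there is a compact set $\Gamma\subset\Delta\times\Delta^r$, with nonempty sections $\Gamma(a)$, that has the following property. If $(t_1(a),\dots,t_r(a))$ is the lexicographically least point of $\Gamma(a)$, then no function $s:\Delta\to\mathbb R$ of class $r$ satisfies*

$$s(a)=\nu(t_r(a))\bmod2\qquad\text{whenever }t_r(a)\ne1.\tag{9}$$

*Proof.* Let $W$ be a universal $\Sigma^0_{r+1}$ set from Lemma 2.5, and let $a\mapsto(a^0,a^1)$ be a homeomorphism of $\Delta$ onto $\Delta^2$. For $i=0,1$, the set $D_i=\{a:a\in W_{a^i}\}$ is $\Sigma^0_{r+1}$. So there are $\Sigma^0_r$ sets $G_{r,n}$ with

$$D_i=\bigcup_{n\equiv i\ (\mathrm{mod}\ 2)}(\Delta\setminus G_{r,n}).\tag{10}$$

Partition $\mathbb N$ into infinite sets $I_1,I_2,\dots$. Descending from $j=r$ to $j=1$, choose sets $G_{j-1,l}$ such that

$$G_{j,n}=\bigcup_{l\in I_n}(\Delta\setminus G_{j-1,l}).$$

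Here $G_{j,n}$ is $\Sigma^0_j$ for $j\ge1$, and $G_{0,n}$ is clopen. The last step is possible because every open subset of $\Delta$ is a countable union of clopen sets.

Define $t_j(a)\in\Delta$ by $\delta_n(t_j(a))=\mathbf 1_{G_{j,n}}(a)$. The function $t_0$ is continuous. Let $\Gamma(a)$ consist of all $(t_1,\dots,t_r)\in\Delta^r$ such that, with $t_0=t_0(a)$,

$$\delta_n(t_j)+\delta_l(t_{j-1})\ge1\qquad(1\le j\le r,\ n\ge1,\ l\in I_n).$$

These are closed conditions on $(a,t_1,\dots,t_r)$, so $\Gamma$ is compact.

Suppose that $t_{j-1}=t_{j-1}(a)$. Then the conditions with index $j$ say exactly that $\delta_n(t_j)=1$ whenever $a\in G_{j,n}$. They hold for $t_j=t_j(a)$, and they imply $t_j\ge t_j(a)$. Therefore $(t_1(a),\dots,t_r(a))$ is the lexicographically least point of $\Gamma(a)$.

Now suppose that $s$ is of class $r$ and satisfies (9). By universality, there is $a$ with $W_{a^i}=\{c:s(c)\ne i\}$ for $i=0,1$. For this $a$,

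$$a\in D_i\iff s(a)\ne i.$$

In particular $a\in D_0\cup D_1$, so $t_r(a)\ne1$. Put $n=\nu(t_r(a))$ and $i=n\bmod2$. Then $a\notin G_{r,n}$, so $a\in D_i$ by (10). Hence $s(a)\ne i$, contrary to (9). □

Call an instance *special* if $A_2,\dots,A_k$ are constant and $A_1=I-T=\nabla g$, where $T$ is firmly nonexpansive and sequentially weakly continuous, $g$ is convex, and $F(T)=\operatorname{argmin}_Hg=S_1$.

**Lemma 3.7.** *Assume Condition 3.1, and let $r\ge1$.*

*(i) If $d\ge r+2$, there is a family of special instances with $r+1$ levels for which no weak method of height $r$ finds a point of $S_{r+1}$.*

*(ii) If $\dim H=\infty$ and $C$ has nonempty interior, there is a family of special instances with $r+1$ levels, each uniquely solvable, for which no strong method of height $r$ finds the solution.*

*In both families only $A_1$ varies. The conclusions remain true if every evaluation of $A_1$ also returns the value of $g$.*

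*Proof.* We may translate and rescale. In case (i), we may thus assume that $C$ contains the unit cube spanned by orthonormal vectors $e_0,\dots,e_{r+1}$. In case (ii), we assume that $C$ contains the closed ball of radius $\sqrt{r+2}$ about the origin, and we fix an orthonormal sequence $e_0,e_1,\dots$.

Define sets $V(t)\subset H$ for $t\in\Delta$, and a function $\pi:H\to\mathbb R$, as follows.

| Case | $V(t)$ for $t\ne1$ | $V(1)$ | $\pi(x)$ |
|---|---|---|---|
| (i) | $\{(\nu(t)\bmod2)\,e_{r+1}\}$ | $\{0,e_{r+1}\}$ | $\langle x,e_{r+1}\rangle$ |
| (ii) | $\{e_{r+\nu(t)}\}$ | $\{0\}$ | $\sum_{n\text{ odd}}\langle x,e_{r+n}\rangle^2$ |

In both cases the graph of $V$ is compact when $H$ carries the weak topology. The function $\pi$ is weakly continuous in case (i) and norm continuous in case (ii).

Take $\Gamma$ from Lemma 3.6. For $b=(a,\theta)\in\Delta^2$, put

$$M(b)=\Big\{\theta e_0+\sum_{j=1}^rt_je_j+v:\ (t_1,\dots,t_r)\in\Gamma(a),\ v\in V(t_r)\Big\},$$

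and let $K(b)=\overline{\operatorname{conv}}\,M(b)\subset C$. The graph of $M$ is compact for the weak topology of $H$. Hence the support functions of $K(b)$ are upper semicontinuous in $b$, and Lemma 3.5 applies. We consider the instances

$$A_1=I-T_b,\qquad A_{j+1}\equiv e_j\quad(1\le j\le r).$$

**Claim 1.** *The final solution set is*

$$S_{r+1}=\theta e_0+\sum_{j=1}^rt_j(a)e_j+\operatorname{conv}V(t_r(a)).\tag{11}$$

Lemma 2.3 gives $S_1=K(b)$. The set $S_{j+1}$ consists of the minimizers of $\langle e_j,\cdot\rangle$ over $S_j$.

Let $M$ be weakly compact and let $\ell$ be a continuous linear functional. The minimizers of $\ell$ over $\overline{\operatorname{conv}}\,M$ form a face. Its extreme points are extreme in $\overline{\operatorname{conv}}\,M$, so they lie in $M$ by Milman's theorem. By the Krein–Milman theorem, the face equals $\overline{\operatorname{conv}}(\operatorname{argmin}_M\ell)$. Applying this $r$ times proves (11). In case (ii), the set (11) is a singleton.

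Now suppose that there is a method of height $r$ for this family, weak in case (i) and strong in case (ii).

**Claim 2.** *There is $\theta\in\Delta$ such that the output of every finite algorithm of the method, on the instance $(a,\theta)$, is a locally constant function of $a$.*

Let $P_0$ be a countable dense subset of $\Delta^2$. By Lemma 3.5, the answer $(x-T_bx,g_b(x))$ at a given point $x$ is either $(0,0)$ or the answer for some parameter in $P_0$. Thus each query has only countably many possible answers as $b$ varies. By induction on the number of queries, each finite algorithm can query only countably many points over the whole family.

The method consists of countably many algorithms, while $\Delta$ is uncountable. We can therefore choose $\theta\in\Delta$ different from $\langle x,e_0\rangle$ for every point $x$ that any of them can query. The set $K(a,\theta)$ lies in the hyperplane $\langle x,e_0\rangle=\theta$, so no query belongs to it.

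By Lemma 3.5(ii), the finitely many answers in a run on $(a,\theta)$ do not change when $a$ is perturbed slightly. Hence neither the run nor its output changes.

**Claim 3.** *The method cannot exist.*

Fix $\theta$ as in Claim 2, and let $x(a)$ be the final limit. Since $\pi$ commutes with the limits of the method, $s(a)=\pi(x(a))$ is an $r$-fold successive limit of continuous functions. By Lemma 2.4, it is of class $r$. By (11), it satisfies (9). This contradicts Lemma 3.6. □

**Theorem 3.8.** *Fix $k\ge1$ and a set $C$ satisfying Condition 3.1. Over all instances satisfying Conditions 3.2 and 3.3, the least height of a method that finds a point of $S_k$ is*

$$N(k,d)=\min\{k,\max\{1,d-1\}\}.$$

*The least height for finding the viscosity solution is the same. Both statements hold for weak methods and for strong methods. The lower bound already holds for special instances with $f=0$.*

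*Proof.* It suffices to construct a strong method of height $N(k,d)$ for the viscosity solution, and to exclude weak methods of smaller height for finding a point of $S_k$. Lemma 3.1(i) provides height $k$.

**Claim 1.** *If $d<\infty$, there is a strong method of height $r=\max\{1,d-1\}$ for the viscosity solution.*

Translate so that $0\in C$, and let $E$ be the span of $C$. Replacing $A_j$ and $f$ by $P_EA_j|_E$ and $P_Ef|_E$ preserves the assumptions, the sets $S_j$ and the point $p$. So we may assume that $H=\mathbb R^d$ and that $C$ has nonempty interior.

List all questions of the form "is $A_jq\in B$?" or "is $f(q)\in B$?". Here $q\in\mathbb Q^d$, and $B$ is either $\{0\}$ or an open ball with rational centre and radius. One evaluation answers one question. By continuity, the answers determine the instance. They identify the set $X$ of all instances with a subspace of $\{0,1\}^{\mathbb N}$, on which the families $A_j^\xi$ are admissible.

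We verify the hypothesis of Lemma 3.4(ii) with $m=d$ and $S_0=C$. Here $\Pi=I$. By Lemma 3.3, $\xi\in O_j$ if and only if $A_1^\xi,\dots,A_j^\xi$ all vanish at some $d+1$ affinely independent rational points of $C$. Hence $O_j$ is open.

On $O_j$ we have $S_j=Z_j$, which is a closed map by Lemma 3.2(i). The convex body $S_j(\xi)$ is the closure of its rational points, and each of these stays in $Z_j$ for nearby parameters. Thus $S_j$ is also lower semicontinuous on $O_j$, and so continuous there. Lemma 3.4(ii) shows that $S_k$ is of class $r$.

The fixed point of $P_Sf^\xi$ is continuous in $(S,\xi)$, for nonempty compact convex $S\subset C$. Indeed, let $(S^n,\xi_n)\to(S,\xi)$. The mappings $f^{\xi_n}$ are nonexpansive and converge on $\mathbb Q^d$, so they converge uniformly on $C$. Every cluster point of the corresponding fixed points is therefore the unique fixed point of $P_Sf^\xi$.

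It follows that $\xi\mapsto p(\xi)$ is of class $r$. Lemma 2.4, applied to each coordinate, gives continuous maps $h_{n_1,\dots,n_r}:X\to\mathbb R^d$ with

$$p=\lim_{n_r\to\infty}\cdots\lim_{n_1\to\infty}h_{n_1,\dots,n_r}.$$

The algorithm with index $(n_1,\dots,n_r)$ answers the listed questions in order. It stops when $h_{n_1,\dots,n_r}$ has oscillation at most $1/n_1$ on the set of instances consistent with the answers, and outputs one of its values on that set. Continuity guarantees termination. The error vanishes in the first limit, which proves the claim.

**Claim 2.** *If $1\le r<N(k,d)$, no weak method of height $r$ finds a point of $S_k$ on all special instances.*

The inequality implies $k\ge r+1$ and $d\ge r+2$. Take the family of Lemma 3.7(i), and put $A_j=0$ for $r+1<j\le k$. Then $S_k=S_{r+1}$, and the lemma applies. □

**Theorem 3.9.** *Let $\dim H=\infty$, let $C$ satisfy Condition 3.1 and have nonempty interior, and let $k\ge2$. Consider the instances satisfying Condition 3.2 for which $S_k$ is a singleton. For this class, the least height of a weak method is $k-1$, and the least height of a strong method is $k$.*

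*Proof.* Both upper bounds follow from Lemma 3.1 with $f=0$. The lower bound for strong methods follows from Lemma 3.7(ii), after appending zero operators if necessary.

For weak methods, take any instance with $k-1$ levels and append $A_k=I$. The new instance has the unique solution $P_{S_{k-1}}0$. A weak method for the present class thus finds a point of $S_{k-1}$ in every instance with $k-1$ levels. By Theorem 3.8, its height is at least $k-1$. □

**Remark 3.10.** The lower bounds also hold for randomized methods that succeed almost surely on each instance, provided their rules are measurable in the random seed and the previous answers.

To see this, return to Claim 2 of Lemma 3.7. Each answer is given by one of countably many fixed continuous functions of the query. So all possible queries lie among countably many random vectors. Choose $\theta\in\Delta$ that is not an atom of the $e_0$-coordinate of any of them.

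For each $a$, every output is then almost surely constant near $a$. Let $\bar\pi$ be $\pi$ truncated to $[0,1]$. By dominated convergence, $\mathbb E\,\bar\pi(x(n_1,\dots,n_r))$ is continuous in $a$, and the successive limits commute with the expectation. This again produces a function of class $r$ satisfying (9).

**Remark 3.11.** Claim 1 of Theorem 3.8 is an existence statement, and its method uses exact tests of $A_jq=0$. Some discontinuity of this kind is unavoidable when $k\ge d\ge2$. More precisely, a method whose outputs depend continuously on $A_1$, for uniform convergence on bounded sets, has height at least $\min\{k,d\}$.

Indeed, the uniform decay of the terms defining $\psi_b$ shows that $b\mapsto\varphi_b$ is continuous for this topology. By (4), so is $b\mapsto T_b$. The outputs of such a method are therefore continuous in $a$ without Claim 2 of Lemma 3.7. We may then omit the coordinate $e_0$, and the proof of Lemma 3.7(i) needs only $d\ge r+1$.

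**Remark 3.12.** Our theorems compare with earlier work as follows.

(i) Under (1), the result of [12] reaches the viscosity solution with one limit. Theorem 3.8 gives the exact cost without (1) when $C$ is bounded. Its upper bound needs neither uniform nor weak continuity.

(ii) The convergence theorems in [1, 5, 13, 17] use additional hypotheses. We do not claim that any particular one is necessary. Theorem 3.8 shows that, from dimension three on, every iterative method based on evaluations needs some restriction on the instances.

(iii) The lower bound in [26] concerns uniform complexity. Ours excludes convergence itself, and is exact for every number of levels and every dimension.

## 4. Examples

The examples below use the families and coordinates of Lemma 3.7. Put

$$D=\{x\in H:\langle x,e_1\rangle\le-1\}.$$

On $S_1$, the vector $(I-P_D)x=(1+\langle x,e_1\rangle)e_1$ is a positive multiple of $e_1$. Replacing $A_2\equiv e_1$ by $I-P_D$ therefore leaves all solution sets unchanged. In Examples 4.2–4.4, $C$ is a closed ball. An iterative method means a method of height one.

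**Example 4.1 (Problems without a common solution).** Let $C$ satisfy Condition 3.1, and consider the data $A,T,f$ of [12] without assumption (1). Put $S_2=VI(VI(C,A),I-T)$.

If $d\le2$, one iterative method converges to $p=P_{S_2}f(p)$ for all such data. If $d\ge3$, two limits suffice and one does not. In fact, even for the fixed mapping $T=P_D$, no iterative method always converges weakly to a point of $VI(C,A)$ nearest to $F(T)$. This remains true when $A$ is required to be monotone, $1$-Lipschitz and sequentially weakly continuous.

**Example 4.2 (Hierarchical fixed points and bilevel optimization).** Let $\dim H\ge3$. By Lemma 3.7(i) with $r=1$, no iterative method converges weakly to a point of

$$VI(F(T),I-P_D)$$

for every firmly nonexpansive $T$ with $\emptyset\ne F(T)\subset C$. These are instances of the problem of Moudafi and Maingé [19].

Likewise, no iterative method using function values and gradients converges weakly to a solution of

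$$\min\{\langle e_1,x\rangle:x\in\operatorname{argmin}g\}$$

for every convex $g$ with $1$-Lipschitz gradient and $\emptyset\ne\operatorname{argmin}g\subset C$. Thus, already in $\mathbb R^3$, convergence of the distance to the solution set, as in [22], cannot be improved to convergence of the iterates by changing the method. More generally, minimizing such a function and then $r$ linear functions in succession requires exactly $r+1$ limits in $\mathbb R^{r+2}$.

**Example 4.3 (Triple-hierarchical problems).** The problem studied by Iiduka [13] is to find the unique point of

$$VI\big(VI(F(T),B_1),B_2\big),$$

where $T$ is nonexpansive, $B_1$ is inverse strongly monotone, and $B_2$ is strongly monotone and Lipschitz continuous. Take $B_1=I-P_D$ and $B_2=I$. By Example 4.2, no iterative method solves all these problems when $\dim H\ge3$. Since the solution is unique, no method can even guarantee a bounded sequence all of whose weak cluster points are solutions.

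**Example 4.4 (Weak convergence that cannot be made strong).** Let $\dim H=\infty$. Consider the minimization of $\langle e_1,\cdot\rangle$ over $F(T)$, where $T$ is firmly nonexpansive, $\emptyset\ne F(T)\subset C$, and the minimizer is unique.

Lemma 3.1(ii) gives an iterative method that converges weakly on every such problem. By Lemma 3.7(ii), no iterative method converges strongly to the solution on all of them. The passage from weak to strong convergence, which viscosity terms [18] and hybrid projections [2] achieve for fixed point problems, is therefore impossible for this class.

## References

[1] H. Attouch and M.-O. Czarnecki, Asymptotic behavior of coupled dynamical systems with multiscale aspects, *J. Differential Equations*, **248** (2010), 1315–1344.

[2] H. H. Bauschke and P. L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, *Math. Oper. Res.*, **26** (2001), 248–264.

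[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, Cham, 2017.

[4] J. Ben-Artzi, M. J. Colbrook, A. C. Hansen, O. Nevanlinna and M. Seidel, Computing spectra – On the solvability complexity index hierarchy and towers of algorithms, arXiv:1508.03280.

[5] A. Cabot, Proximal point algorithm controlled by a slowly vanishing term: Applications to hierarchical minimization, *SIAM J. Optim.*, **15** (2005), 555–572.

[6] Y. Censor and M. Zaknoon, Algorithms and convergence results of projection methods for inconsistent feasibility problems: A review, arXiv:1802.07529.

[7] M. J. Colbrook, On the computation of geometric features of spectra of linear operators on Hilbert spaces, *Found. Comput. Math.*, **24** (2024), 723–804.

[8] R. W. Cottle and J. C. Yao, Pseudo-monotone complementarity problems in Hilbert space, *J. Optim. Theory Appl.*, **75** (1992), 281–295.

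[9] P. Doyle and C. McMullen, Solving the quintic by iteration, *Acta Math.*, **163** (1989), 151–180.

[10] C. Guzmán and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, *J. Complexity*, **31** (2015), 1–14.

[11] A. C. Hansen, On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators, *J. Amer. Math. Soc.*, **24** (2011), 81–124.

[12] S. Hu, Y. Wang, B. Tan and F. Wang, Inertial iterative method for solving variational inequality problems of pseudo-monotone operators and fixed point problems of nonexpansive mappings in Hilbert spaces, *J. Ind. Manag. Optim.*, doi:10.3934/jimo.2022060.

[13] H. Iiduka, Iterative algorithm for solving triple-hierarchical constrained optimization problem, *J. Optim. Theory Appl.*, **148** (2011), 580–592.

[14] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

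[15] G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ékonom. i Mat. Metody*, **12** (1976), 747–756.

[16] L. Lampariello, G. Priori and S. Sagratella, On the solution of monotone nested variational inequalities, arXiv:2105.13463.

[17] G. Marino and H. K. Xu, Explicit hierarchical fixed point approach to variational inequalities, *J. Optim. Theory Appl.*, **149** (2011), 61–78.

[18] A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.*, **241** (2000), 46–55.

[19] A. Moudafi and P.-E. Maingé, Towards viscosity approximations of hierarchical fixed-point problems, *Fixed Point Theory Appl.*, **2006** (2006), Art. ID 95453.

[20] N. Nadezhkina and W. Takahashi, Weak convergence theorem by an extragradient method for nonexpansive mappings and monotone mappings, *J. Optim. Theory Appl.*, **128** (2006), 191–201.

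[21] E. Neumann, Computational problems in metric fixed point theory and their Weihrauch degrees, *Log. Methods Comput. Sci.*, **11** (2015), no. 4.

[22] M. Solodov, An explicit descent method for bilevel convex optimization, *J. Convex Anal.*, **14** (2007), 227–237.

[23] E. Specker, Nicht konstruktiv beweisbare Sätze der Analysis, *J. Symbolic Logic*, **14** (1949), 145–158.

[24] H. K. Xu, Viscosity method for hierarchical fixed point approach to variational inequalities, *Taiwanese J. Math.*, **14** (2010), 463–478.

[25] J. C. Yao, Variational inequalities with generalized monotone operators, *Math. Oper. Res.*, **19** (1994), 691–705.

[26] H. Zhang, L. Chen, J. Xu and J. Zhang, Functionally constrained algorithm solves convex simple bilevel problems, *Advances in Neural Information Processing Systems*, **37** (2024).

[27] *Fast diagonal methods for hierarchical variational inequalities*, preprint, arXiv:2612.45819.
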